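\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Past}{\hat{\mathcal{P}}}

\begin{document}

\title{On an $H^\infty$ bound for the innovations of stationary ARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ganesh, Bose and Rajagopalan: the innovations of a time invariant ARMA model lying in the past of a true process are obtained from the true innovations by an $H^\infty$ function of the lag operator. In place of Sarason's theorem, or any description of the operators commuting with the shift, we apply Bessel's inequality to a single AR(1) random variable. The argument also covers non-invertible models and models whose noise lies outside the space of the true process. We illustrate it with an MA(1) process.
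\end{abstract}

\section{Introduction}

This note simplifies the proof of the main structural result of \cite{GBR2024}. In that paper, Ganesh, Bose and Rajagopalan measure the $L^2$ distance between a true stationary process $X_t$ and an Autoregressive Moving Average (ARMA) model $Y_t$ by expanding both in the innovations $\epsilon_t$ of $X_t$. The model has its own innovations $\eta_t$, however, and the two sequences have to be related. Their Theorem 2 does this. It says that if the model is time invariant and lies in the past and present of $X_t$, then the operator $T$ with $\eta_t = T\epsilon_t$ is a bounded analytic function $\psi$ of the lag operator $L$. (Their remaining theorem, on prediction error, is one application of the triangle inequality and needs no simplification.)

The proof in \cite{GBR2024} shows that $T$ commutes with $L$ and then quotes Sarason's interpolation theorem \cite{Sarason1967}. The real difficulty, which is the boundedness of $\psi$, lies inside this citation. We obtain boundedness directly by comparing the coefficients of one random variable along the two orthonormal sequences $(\epsilon_t)$ and $(\eta_t)$. For a suitable variable, the second list of coefficients is the first multiplied by a number of modulus $|\psi(z)|$. The first list already accounts for all of the variance, so $|\psi(z)| \le 1$.

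The complete argument is the proof of Theorem \ref{main_theorem}. It uses only orthogonal projection and Bessel's inequality.

\section{Literature Review}

The earlier arguments known to us all start from the relation $L\eta_t = \eta_{t-1}$, which is a standard fact of prediction theory \cite{WienerMasani1957}. We start there too. Apart from quoting Sarason's theorem, there are two established ways to continue.

The first is to determine the commutant of the unilateral shift \cite{BrownHalmos1964}. The shortest method uses reproducing kernels \cite{ShieldsWallen1971, AglerMcCarthy2002}. One transfers $T$ to the Hardy space $H^2$, deduces from $TL = LT$ that $Tf = \psi f$ for polynomials $f$, and extends this to all of $H^2$ by density and continuity of point evaluations. The Szeg\H{o} kernel $K_z$ is then an eigenvector of $T^*$ with eigenvalue $\overline{\psi(z)}$, whence $|\psi(z)| \le \|T\|$. A variant reaches the eigenvector equation by computing the eigenspaces of the adjoint shift. Ganesh, Bose and Rajagopalan use a related estimate in their later paper \cite[Proposition 3]{GBR2026}, where they find the norm of $f(L)$ for a function $f$ already known to be bounded.

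The second way comes from the usual proof of Beurling's theorem \cite{Helson1964}. One passes to the boundary function of $\psi$ and reads the orthonormality of $(\eta_t)$ as a statement about the Fourier coefficients of $|\psi|^2$. The uniqueness theorem for $L^1$ gives $|\psi| = 1$ almost everywhere on the circle, and the Poisson integral carries this bound into the disc. Vukoti\'c \cite{Vukotic2013} proves a related coefficient criterion for inner functions, relying on the known norm of a multiplication operator.

Our proof is closest to the kernel method, and its ingredients are classical. The test variable is $K_z$ written as a time series. In kernel language, our use of Bessel's inequality says that the kernel of a subspace is dominated by that of the whole space \cite{Aronszajn1950}, and kernels were applied to shift invariant subspaces by Shapiro \cite{Shapiro1964}. The simplification lies in making the estimate on the innovations themselves, before any operator $T$ is considered. This removes the commutation relation for $T$, its identification with a multiplier on $H^2$, and the passage to adjoints and eigenvectors. It also avoids the boundary theory needed by the second method.

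\section{Preliminaries}

All random variables are complex valued, with mean zero and finite variance. They lie in the Hilbert space $L^2(\Omega)$ with inner product $\langle U, V \rangle = E[U\overline{V}]$. The following classical result serves only to fix the setting.

\begin{theorem}
{\em Wold Decomposition} \cite[p.109]{Hamilton1994}: A purely linearly non-deterministic stationary process has an expansion $X_t = \sum_{j \ge 0} x_j \epsilon_{t-j}$, in which $(x_j) \in \ell^2$ and the normalized innovations $(\epsilon_t)_{t \in \mathbb{Z}}$ are orthonormal.
\end{theorem}

Write $\mathcal{H}$ for the closed span of all the $\epsilon_s$, and $\Past_t$ for the closed span of those with $s \le t$. The lag operator $L$ is the isometry of $\mathcal{H}$ given by $L\epsilon_t = \epsilon_{t-1}$.

As in the proof given in \cite{GBR2024}, a model $Y_t \in \Past_t$ is {\it time invariant} if $LY_t = Y_{t-1}$ for all $t$. Let $\mathcal{M}_t$ be the closed span of $\{Y_s : s \le t\}$. The predictor $\hat{Y}_t$ is the point of $\mathcal{M}_{t-1}$ nearest to $Y_t$. The model has an {\it innovation sequence} when $Y_t \ne \hat{Y}_t$, namely
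\begin{gather} \label{eq:innovation}
\eta_t = \frac{Y_t - \hat{Y}_t}{\|Y_t - \hat{Y}_t\|}.
\end{gather}
This sequence is orthonormal, since $\eta_t \in \mathcal{M}_t$ and $\eta_t \perp \mathcal{M}_{t-1}$. A different normalization would only multiply $\psi$ by a constant in what follows.

Finally, $H^\infty$ is the space of bounded analytic functions $\psi(z) = \sum_{j \ge 0} \psi_j z^j$ on $|z| < 1$, with the supremum norm. The symbol $\psi(L)$ denotes the bounded operator determined by
\begin{gather} \label{eq:calculus}
\psi(L)\epsilon_t = \sum_{j=0}^{\infty} \psi_j \epsilon_{t-j} \quad \text{for all } t.
\end{gather}
One may also introduce $\psi(L)$ as a multiplication operator, or as the strong limit of $\sum_j r^j\psi_j L^j$ as $r \uparrow 1$, as in \cite{GBR2026}. Each definition gives a bounded operator acting on the basis by \eqref{eq:calculus}, so they all agree.

\section{An $H^\infty$ Bound}

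The following is \cite[Theorem 2]{GBR2024}, with an explicit bound and without the requirement that the model be ARMA.

\begin{theorem} \label{main_theorem}
Let $Y_t \in \Past_t$ be a time invariant model with innovation sequence $(\eta_t)$, and let $T$ be a bounded operator with $T\epsilon_t = \eta_t$ for all $t$. Then $T = \psi(L)$ for some $\psi \in H^\infty$ with $\|\psi\|_\infty \le 1$.
\end{theorem}
\begin{proof}
The isometry $L$ maps $Y_t$ to $Y_{t-1}$ and $\mathcal{M}_{t-1}$ onto $\mathcal{M}_{t-2}$. It therefore maps the nearest point $\hat{Y}_t$ to $\hat{Y}_{t-1}$, and $\eta_t$ to $\eta_{t-1}$. Hence $\psi_j = \langle \eta_t, \epsilon_{t-j} \rangle$ does not depend on $t$. Since $\eta_t \in \mathcal{M}_t \subseteq \Past_t$,
\begin{gather} \label{eq:expansion}
\eta_t = \sum_{j=0}^{\infty} \psi_j \epsilon_{t-j}.
\end{gather}
As $|\psi_j| \le 1$, the function $\psi(z) = \sum_{j \ge 0} \psi_j z^j$ is analytic on $|z| < 1$.

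Fix $|z| < 1$ and take the AR(1) variable $Z = \sum_{k \ge 0} \bar{z}^k \epsilon_{t-k}$. By \eqref{eq:expansion}, for every $k \ge 0$,
\begin{gather} \label{eq:covariance}
\langle \eta_{t-k}, Z \rangle = \sum_{j=0}^{\infty} \psi_j z^{k+j} = z^k \psi(z).
\end{gather}
Bessel's inequality for the orthonormal sequence $(\eta_{t-k})_{k \ge 0}$ now reads
\begin{gather} \label{eq:bessel}
|\psi(z)|^2 \sum_{k=0}^{\infty} |z|^{2k} \le \|Z\|^2 = \sum_{k=0}^{\infty} |z|^{2k}.
\end{gather}
Thus $|\psi(z)| \le 1$. By \eqref{eq:calculus} and \eqref{eq:expansion}, the bounded operators $T$ and $\psi(L)$ agree on the basis $(\epsilon_t)$, so they are equal.
\end{proof}

The operator $T$ appears only in the last sentence. Its existence is automatic, because $\epsilon_t \mapsto \eta_t$ takes an orthonormal basis to an orthonormal sequence. The proof also never uses $L^{-1}$. It therefore applies unchanged if time is stopped at some $t_0$, so that $T$ is given only on $\Past_{t_0}$ and $L$ is a unilateral shift.

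The word innovation is sometimes used more loosely for any orthonormal noise driving an ARMA equation
\begin{gather} \label{eq:arma}
Y_t + \sum_{k=1}^{m} a_k Y_{t-k} = \eta_t + \sum_{k=1}^{n} b_k \eta_{t-k}.
\end{gather}
For a non-invertible model this noise can differ from \eqref{eq:innovation}. It may also lie outside $\mathcal{H}$. Its projection $\eta_t'$ on $\mathcal{H}$ then need not be an orthonormal sequence, a case set aside in \cite{GBR2024}. The same estimate handles both situations.

\begin{theorem} \label{projection_theorem}
Let $(\eta_t)$ be an orthonormal sequence in $L^2(\Omega)$ with $\eta_t \perp \epsilon_s$ whenever $s > t$. Suppose that \eqref{eq:arma} holds for all $t$, and that $y_j = \langle Y_t, \epsilon_{t-j} \rangle$ is independent of $t$ for each $j \in \mathbb{Z}$. Then $\eta_t' = \psi(L)\epsilon_t$ for all $t$, for some $\psi \in H^\infty$ with $\|\psi\|_\infty \le 1$.
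\end{theorem}
\begin{proof}
Put $c_{t,j} = \langle \eta_t, \epsilon_{t-j} \rangle$, which vanishes for $j < 0$. Taking the inner product of \eqref{eq:arma} with $\epsilon_{t-j}$ gives
\begin{gather*}
c_{t,j} = y_j + \sum_{k=1}^{m} a_k y_{j-k} - \sum_{k=1}^{n} b_k c_{t-k,\,j-k}.
\end{gather*}
By induction on $j$, the number $c_{t,j}$ is independent of $t$. Call it $\psi_j$. Then $|\psi_j| \le 1$ and $\eta_t' = \sum_{j \ge 0} \psi_j \epsilon_{t-j}$. The variable $Z$ above lies in $\mathcal{H}$, so $\langle \eta_{t-k}, Z \rangle = \langle \eta_{t-k}', Z \rangle$. Hence \eqref{eq:covariance} and \eqref{eq:bessel} hold as before, and $|\psi(z)| \le 1$.
\end{proof}

In particular, suppose that $Y_t$ is time invariant and $\eta_t \in \Past_t$. Then the hypotheses hold and $\eta_t' = \eta_t$, so the conclusion $T = \psi(L)$ remains valid for the looser meaning of innovation.

\section{Model Innovations}

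We now compute $\psi$ in a small case. It is the familiar root reflection of a moving average, which produces a Blaschke factor (see, for instance, \cite{LippiReichlin1994}).

\begin{example}
For real $a$ with $0 < |a| < 1$, take the true process and the time invariant model
\[
X_t = \epsilon_t + a\epsilon_{t-1}, \qquad Y_t = a\epsilon_t + \epsilon_{t-1}.
\]
They have the same autocovariances, so the map $X_t \mapsto Y_t$ extends to an isometry, which takes innovations to innovations. From $\epsilon_t = \sum_{k \ge 0} (-a)^k X_{t-k}$ we get $\eta_t = \sum_{k \ge 0} (-a)^k Y_{t-k}$, and so
\[
Y_t = \eta_t + a\eta_{t-1}, \qquad \psi(z) = \frac{a + z}{1 + az}.
\]
The bound in Theorem \ref{main_theorem} can be checked directly:
\[
1 - |\psi(z)|^2 = \frac{(1 - a^2)(1 - |z|^2)}{|1 + az|^2} > 0 \qquad (|z| < 1).
\]
The right side tends to zero as $|z| \to 1$, so $\|\psi\|_\infty = 1$. Here the model and the true process have identical MA(1) coefficients in their own innovations, and yet $\|X_t - Y_t\| = \sqrt{2}\,(1 - a)$. The whole of this distance is due to $\psi$.
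\end{example}

\section{Conclusion}

We have proved the $H^\infty$ theorem of \cite{GBR2024} from the definition of an innovation and one use of Bessel's inequality. Time invariance supplies the coefficients of $\psi$, and the variance of an AR(1) variable bounds its values. Since the estimate uses no property of the operator $T$, it applies equally to non-invertible models and to projected noises, as in Theorem \ref{projection_theorem}.

\end{document}
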